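# Tight limits on selecting the most favourable generalized Nash equilibrium in aggregative charging games

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the problem of finding the generalized Nash equilibrium with the smallest total bill in the charging game of Paccagnan, Gentile, Parise, Kamgarpour and Lygeros, under a common affine tariff. The variational equilibrium, which their algorithm computes, is within a factor 3/2 of the best equilibrium, and this guarantee tends to 4/3 as individual vehicles become negligible. We show that neither constant can be improved in polynomial time unless P = NP. Firstly, it is NP-hard to beat 4/3 for large populations with ordinary capacity constraints, when the horizon is part of the input and availability sets are arbitrary. Secondly, it is NP-hard to beat 3/2 with two general affine constraints and vehicles of arbitrary size. Finally, for capacity constraints and a fixed horizon, we give a fully polynomial approximation scheme that returns exact equilibria, although the exact problem is NP-hard with three time slots.

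## I. INTRODUCTION

When selfish agents share a limited resource, the resulting game typically has many generalized Nash equilibria (GNEs), because the resource can be divided in many ways that no single agent is able to upset. Most coordination schemes compute one of them, the variational equilibrium, at which all agents face the same price for the resource [3]. In [1], Paccagnan, Gentile, Parise, Kamgarpour and Lygeros give a decentralized scheme of this type for quadratic aggregative games. They apply it to a capacity-constrained version of the vehicle charging game of [2], and they close by proposing the study of algorithms that reach the most favourable GNE.

Equilibrium selection has been approached from several sides. The methods of [4] optimize over the set of variational equilibria, which in our setting is a single point. The whole set of GNEs can be described by parametrized variational inequalities [5], and fair selection is studied in [6], with a charging example.

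The closest guarantees come from selfish routing. Correa, Schulz and Stier-Moses [7] proved that, in capacitated networks with affine latencies and infinitesimal users, the variational equilibrium costs at most 4/3 times the social optimum. For players of finite size and no capacities, the corresponding constant is 3/2 [8], and it is tight [9]. Tightness against the social optimum does not settle the selection problem, since the optimum need not be an equilibrium. To our knowledge, it was not known whether an efficient algorithm can approximate the *best equilibrium* better than the variational one does.

We answer this question for the game of [1] with a common tariff, ranking equilibria by the total bill of the vehicles. Our main result is that, unless P = NP, the variational equilibrium has the best worst-case guarantee achievable in polynomial time for large populations. Any factor below 4/3 is NP-hard to achieve, even if the vehicles differ only in the slots in which they can charge. The reduction needs a growing horizon, and we show that under capacity constraints this is unavoidable: for each fixed horizon there is a fully polynomial approximation scheme. For general affine constraints and vehicles of any size, the threshold is 3/2.

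The form of these statements follows Roughgarden [10], who showed that the price of anarchy is the approximability threshold for deleting edges from a network. Here the game cannot be modified, and the reduction is different. In contrast to the hardness result of [11] for player-specific costs, our games are strongly monotone potential games, so one equilibrium is always easy to find.

Section II states the problem. Section III proves the threshold 4/3 and Section IV the threshold 3/2. Section V gives the approximation scheme. Section VI transfers the main result to the routing model of [7].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of all entries. All input data are rational and encoded in binary.

## II. PROBLEM FORMULATION

There are $N$ vehicles and $n$ time slots. Vehicle $i$ has demand $\theta^i>0$ and strategy set
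$$\mathcal X^i=\Big\{x^i\in\mathbb R^n:\ 0\le x^i_t\le u^i_t,\ \ \sum_t x^i_t=\theta^i\Big\}.$$
Here $u^i_t$ equals the vehicle's rate limit if slot $t$ is available to it, and zero otherwise. When we specify no rate limit, it equals $\theta^i$. Let $\mathcal X=\prod_i\mathcal X^i$, let $\Theta=\sum_i\theta^i$, and let $s(x)=\sum_i x^i$ be the load. Given a base load $D\ge0$, the cost of vehicle $i$ and its marginal cost in slot $t$ are
$$J^i(x)=\langle D+s(x),x^i\rangle,\qquad F^i_t(x)=D_t+s_t(x)+x^i_t. \tag{1}$$

The feasible set is $\mathcal Q=\{x\in\mathcal X: Ax\le b\}$, assumed non-empty. The principal case is that of *capacity constraints*,
$$s_t(x)\le K_t,\qquad t\in[n], \tag{2}$$
as in [1, (9)]. A slot is *saturated* if $s_t(x)=K_t$ and *uncapped* if $K_t>\Theta$.

**Remark 1:** The unit price in [1] is $\alpha(d_t+s_t/N)/\kappa+\beta$. With a common tariff, this gives (1) up to a positive factor, with $D_t=N(d_t+\kappa\beta/\alpha)$. Our examples have some $D_t=0$. Adding a small $c>0$ to every $D_t$ preserves the equilibria and adds $c\Theta$ to the total bill, so the lower bounds also hold with $\beta>0$.

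**Definition 1 (Equilibria):** A profile $x\in\mathcal Q$ is a GNE if each $x^i$ minimizes $J^i(\cdot,x^{-i})$ among the strategies that keep the profile in $\mathcal Q$. It is a variational equilibrium if $\langle F(x),y-x\rangle\ge0$ for all $y\in\mathcal Q$. □

The operator $F$ is the gradient of $\frac12\|D+s(x)\|^2+\frac12\|x\|^2$. Hence the variational equilibrium $x^*$ is unique and is a GNE. It is the limit of Algorithm 1 of [1], and it can be computed exactly in polynomial time by convex quadratic programming [17].

**Definition 2 (Selection problem):** The total bill and its best equilibrium value are
$$B(x)=\sum_iJ^i(x)=\langle D+s(x),s(x)\rangle,\qquad B^\circ=\inf\{B(x): x\text{ is a GNE}\}.$$
We say that the factor $c$ is NP-hard to achieve if, given a game and a number $V$, it is NP-hard to distinguish $B^\circ\le V$ from $B^\circ>cV$. □

In that case no polynomial-time algorithm, centralized or not, always returns a GNE of bill at most $cB^\circ$, unless P = NP. We measure the size of individual vehicles by
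$$\delta=\min\Big\{1,\ n\sum_i(\theta^i)^2/\Theta^2\Big\}.$$
For equal demands, $\delta\le n/N$. Strategies are nonnegative and $\|s(y)\|^2\ge\Theta^2/n$, so
$$\|y\|^2\le\delta\|s(y)\|^2\qquad\text{for all }y\in\mathcal X. \tag{3}$$

**Remark 2:** The paper [1] also considers the cost to the whole city, which is a positive multiple of $\|Nd+s\|^2$ plus a nonnegative constant. Since $x^*$ minimizes $\|Nd+s(x)\|^2+\|x\|^2$ over $\mathcal Q$, (3) shows that it is optimal for that cost up to a factor $1+\delta$; see also [12]. In large populations, selection therefore matters little for that criterion.

**Lemma 1:** Under (2), a profile $x\in\mathcal Q$ is a GNE if and only if, for all $i,r,t$,
$$x^i_r>0,\quad x^i_t<u^i_t,\quad s_t(x)<K_t\quad\Longrightarrow\quad F^i_r(x)\le F^i_t(x). \tag{4}$$

*Proof:* Given $x^{-i}$, vehicle $i$ minimizes a convex function over the intersection of a box with the hyperplane of fixed demand. Its feasible directions are generated by the transfers from $r$ to $t$ that satisfy the left side of (4). ■

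## III. CONNECTION WITH COVERING PROBLEMS

We first record the guarantee of the variational equilibrium. We then show that improving on it would solve an NP-hard covering problem.

### A. The bill of the variational equilibrium

The next lemma combines the arguments of [7] and [8].

**Lemma 2:** For any affine coupling constraints, $B(x^*)\le\frac{4-\delta}{3-\delta}B(y)$ for all $y\in\mathcal Q$.

*Proof:* Write $s^*=s(x^*)$ and $s=s(y)$. The variational inequality gives $B(x^*)\le\langle D+s^*,s\rangle+\langle x^*,y-x^*\rangle$. The last term is at most $\|y\|^2/4$. By (3),
$$B(x^*)\le B(y)+\langle s^*,s\rangle-\Big(1-\frac\delta4\Big)\|s\|^2\le B(y)+\frac{\|s^*\|^2}{4-\delta}.$$
Finally, $\|s^*\|^2\le B(x^*)$. ■

### B. A covering problem with a gap

We use the following consequence of the PCP theorem [13] and parallel repetition [14].

*Label cover.* For every $\gamma>0$ there is an integer $L$ for which the following problem is NP-hard. The input is a bipartite graph with edge set $E$ and a non-empty set $R_e\subset[L]^2$ of allowed label pairs for each edge. One must distinguish the case in which some labelling of the vertices satisfies all edges from the case in which every labelling satisfies at most $\gamma|E|$ edges.

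The passage from lists of labels to a random labelling in the next proof is standard; see, e.g., [15].

**Lemma 3:** Fix an integer $k\ge8$. Consider a finite set $T$ and subsets $T_j\subset T$, $j\in\mathcal I$, where $\mathcal I$ is partitioned into $G$ non-empty groups. It is NP-hard to distinguish the following cases.

- **(Y)** One can choose one index from each group so that the chosen sets cover at most $|T|/k$ elements.
- **(N)** Whenever $\mathcal A\subset\mathcal I$ meets at least $G/k^2$ groups, the sets indexed by $\mathcal A$ cover at least $(1-1/k)|T|$ elements.

*Proof:* Take label cover with $\gamma=1/(9k^{10})$. By adding unused labels, assume that $k$ divides $L$. There is one group for each edge $e$, with one index for each pair in $R_e$. Let
$$\Omega=\{(e,v,a): e\in E,\ v\in e,\ a\in[L]\}.$$
An index $j$ assigns labels to two vertices. Let $\Omega_j$ consist of all $(e,v,a)\in\Omega$ such that $j$ assigns $a$ to $v$. Set $T=\Omega^{L/k}$, and let $T_j$ consist of the tuples with some coordinate in $\Omega_j$. Since $L$ is constant, this construction has polynomial size.

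Suppose a labelling satisfies all edges, and choose the indices that agree with it. Their sets $\Omega_j$ cover a fraction $1/L$ of $\Omega$. The union bound over the $L/k$ coordinates gives (Y).

Suppose instead that every labelling satisfies at most $\gamma|E|$ edges, and let $\mathcal A$ meet at least $G/k^2$ groups. Let $\Lambda_v$ be the set of labels that members of $\mathcal A$ assign to $v$. We claim that $\bigcup_{j\in\mathcal A}\Omega_j$ has density greater than $k^2/L$ in $\Omega$.

Otherwise, the average of $|\Lambda_u|+|\Lambda_v|$ over the edges $uv$ is at most $2k^2$. By Markov's inequality, this sum exceeds $4k^4$ on at most a fraction $1/(2k^2)$ of the edges. Hence at least a fraction $1/(2k^2)$ of the edges have their group met by $\mathcal A$ and satisfy $|\Lambda_u||\Lambda_v|\le4k^8$. Label each vertex independently and uniformly from its list, and arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $1/(8k^{10})>\gamma$, a contradiction.

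The fraction of uncovered tuples is therefore at most $(1-k^2/L)^{L/k}\le e^{-k}\le1/k$. This is (N). ■

### C. A game with three kinds of slots

Take an instance of Lemma 3. By replacing each element of $T$ with $2G$ copies, assume that $m:=|T|=2Gw$ for an integer $w$. Put $Z=w|\mathcal I|$. The slots are as follows.

- Each $t\in T$ is an uncapped *peak slot*, with $D_t=0$.
- Each group $g$ has a set $O_g$ of $kw$ uncapped *overflow slots*, with $D_t=1-2/k$.
- There is a set $\mathcal N$ of $kZ^2$ *night slots*, with $D_t=0$ and $K_t=1/(kZ)$.

The total night capacity is $Z$. We treat at the same time the variant in which (2) is replaced by the single constraint
$$\sum_{t\in\mathcal N}s_t(x)\le Z. \tag{5}$$

Let $n$ be the total number of slots and put $\nu=kn$. Every vehicle has demand $1/\nu$ and can charge in every night slot. Its other available slots depend on its type.

- For each $t\in T$, there are $\nu$ vehicles of type $t$. They can also use slot $t$.
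- For each index $j$ in group $g$, there are $w\nu$ vehicles of type $j$. They can also use $O_g\cup T_j$.

The game is feasible and has polynomial size. Moreover, $\Theta=m+Z$ and $\delta\le1/k$.

The bill can be lowered by giving night capacity to the vehicles of the peak slots, and sending the displaced vehicles to overflow slots. But a displaced vehicle of type $j$ accepts an overflow slot only if all slots of $T_j$ remain expensive. Deciding whom to displace is the covering problem.

**Lemma 4:** In case (Y), under either (2) or (5), some GNE has bill at most $(3/4+2/k)m$.

*Proof:* Let $U$ be the union of the chosen sets and let $\varphi=|U|/m\le1/k$. Define $x$ as follows.

- A vehicle of type $t\in U$ charges entirely in slot $t$.
- A vehicle of type $t\in T\setminus U$ charges half of its demand in slot $t$.
- A vehicle whose type is the chosen index of group $g$ spreads a fraction $1-\varphi$ of its demand evenly over $O_g$.
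- Every vehicle spreads its remaining demand evenly over $\mathcal N$.

The night load is $Z-Gw(1-\varphi)+m(1-\varphi)/2=Z$. Thus $x$ is feasible and all night capacity is used.

Fix a vehicle $i$. Its marginal cost has a common value $b^i\le2/k$ on the night slots, and it is at least $1/2$ elsewhere. Let $\mu^i\ge b^i$ be its least marginal cost over the available slots outside $\mathcal N$.

Outside $\mathcal N$, the vehicle uses only slots that attain $\mu^i$. This needs checking only for a chosen type $j$. Its marginal cost is constant on $O_g$ and at most $1-2/k+1/k+1/\nu\le1$. On $T_j\subset U$, its marginal cost equals $1$.

A feasible deviation $y^i$ cannot increase the vehicle's total night consumption. Therefore
$$\langle F^i(x),y^i-x^i\rangle=\sum_t(F^i_t(x)-\mu^i)(y^i_t-x^i_t)\ge(b^i-\mu^i)\sum_{t\in\mathcal N}(y^i_t-x^i_t)\ge0.$$
By convexity, $x$ is a GNE.

The peak slots contribute $m\varphi+m(1-\varphi)/4$ to the bill. The overflow slots contribute at most $m(1-\varphi)/2$, and the night slots contribute $1/k$. The sum is at most $(3/4+2/k)m$. ■

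**Lemma 5:** In case (N), under either (2) or (5), every GNE has bill at least $(1-7/k)m$.

*Proof:* Let $x$ be a GNE. Let $\mathcal A$ be the set of indices $j$ such that some vehicle of type $j$ uses an overflow slot.

Such a vehicle $i$ is free to move energy from that slot to any $t\in T_j$. Hence $s_t(x)+x^i_t\ge1-2/k$, and so $s_t(x)\ge1-3/k$. If $\mathcal A$ meets at least $G/k^2$ groups, then (N) gives
$$B(x)\ge(1-1/k)(1-3/k)^2m\ge(1-7/k)m.$$

Otherwise, at most $kwG/k^2=m/(2k)$ overflow slots are used. At least $\Theta-Z=m$ units of energy lie outside $\mathcal N$, in at most $m+m/(2k)$ slots. By the Cauchy–Schwarz inequality,
$$B(x)\ge\|s(x)\|^2\ge\frac{m}{1+1/(2k)}\ge(1-7/k)m.\qquad■$$

### D. The threshold for large populations

**Theorem 1:** For every $\varepsilon>0$, the factor $4/3-\varepsilon$ is NP-hard to achieve under the capacity constraints (2), when $n$ is part of the input. This holds even if $\delta\le\varepsilon$ and the vehicles differ only in their sets of available slots. It also holds with (2) replaced by one constraint of the form (5). On the other hand, $x^*$ achieves the factor $(4-\delta)/(3-\delta)$, which tends to $4/3$ as $\delta\to0$.

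*Proof:* Choose $k\ge\max\{8,1/\varepsilon\}$ such that $(1-7/k)/(3/4+2/k)>4/3-\varepsilon$, and apply Lemmas 3, 4 and 5. The last statement is Lemma 2. ■

The number of coupling constraints cannot be reduced further, since without them the equilibrium is unique.

## IV. SHORT HORIZONS AND GENERAL COUPLING CONSTRAINTS

We first locate the horizon at which exact selection becomes hard. The same example then serves as a switch in the proof of the threshold 3/2.

**Proposition 1:** Under (2), all GNEs have the same load if $n\le2$. For $n=3$, computing $B^\circ$ is NP-hard, even if only one slot is capped.

*Proof:* The case $n=1$ is trivial. Let $n=2$, and suppose that two GNEs satisfy $s_1(x)>s_1(y)$. Then $s_2(x)<s_2(y)$, and some vehicle has $x^i_1>y^i_1$ and $x^i_2<y^i_2$. Lemma 1 gives the contradiction
$$F^i_1(x)\le F^i_2(x)<F^i_2(y)\le F^i_1(y)<F^i_1(x).$$

For $n=3$ we use the NP-complete partition problem [16]: given positive rationals $a_i$ of sum $1$, decide whether some subset has sum $1/2$. Let $D=(0,0,9)$ and $K_1=1$, with slots 2 and 3 uncapped. Vehicle $i$ can use all slots, and has demand $3a_i$ and rate limit $2a_i$. One extra vehicle has demand $4$ and can use slot 2 only. The profile with $x^i=(a_i,2a_i,0)$ is feasible.

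On $\mathcal Q$, each vehicle $i$ other than the extra one has $F^i_1\le2$, $4\le F^i_2\le8$ and $F^i_3\ge9$. At a GNE, slot 1 is therefore saturated. If $x^i_3>0$, then $x^i_2=2a_i$, and so $x^i_3\le a_i$. If $x^i_3=0$, then $x^i_2\ge a_i$.

Let $a$ be the sum of the $a_i$ with $x^i_3>0$. We obtain $s_3\le a$ and $2-s_3=\sum_i x^i_2\ge1+a$, where the sum omits the extra vehicle. Thus
$$s_3\le\min\{a,1-a\}. \tag{6}$$
The bill is $1+(6-s_3)^2+(9+s_3)s_3=37-3s_3+2s_3^2$. It decreases strictly on $[0,1/2]$ and equals $36$ at $s_3=1/2$. Hence $B^\circ>36$ if there is no partition.

If there is a partition, assign $(0,2a_i,a_i)$ to one part and $(2a_i,a_i,0)$ to the other. By Lemma 1 this is a GNE, with $s_3=1/2$ and bill $36$. ■

The next lemma is a version, with equal slopes, of the tightness result of [9]. We include a layered example for completeness.

**Lemma 6:** For every $c\in(1,3/2)$ there is a game without coupling constraints in which each vehicle has its own set of *home slots* and the following holds. If $x^H$ spreads each demand evenly over the home slots, then the Nash equilibrium has bill greater than $c\,(B(x^H)+36)$.

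*Proof:* Take a positive integer $h$ and a multiple $M$ of $8^h$. For $0\le l\le h$, level $l$ has $n_l=M(3/8)^l$ vehicles. Put $y_l=(4/3)^l$.

A vehicle of level $0$ has $h$ home slots with base load $2$. Every other vehicle has one home slot with base load $0$. The demand is $y_l$ for $0<l<h$, and $y_l/2$ for $l\in\{0,h\}$. A vehicle of level $l<h$ can also use all home slots of level $l+1$. Since $n_ly_l^2=M(2/3)^l$,
$$B(x^H)\le M\Big(1+\frac1{4h}\Big)+2M.$$

Define $\bar x$ as follows. Each vehicle of level $l<h$ spreads $y_l/2$ evenly over the slots of level $l+1$, and all remaining demand stays at home. A slot of level $l\ge1$ then has load $3y_l/2$, so
$$\|s(\bar x)\|^2=\tfrac92M\big(1-(2/3)^h\big).$$
Let $\xi$ be $\bar x$ with its home entries set to zero. Then $\|\xi\|^2=\frac23\sum_{l<h}y_l^2$, which does not depend on $M$. For a vehicle of level $l$, the vector $F^i(\bar x)-\xi^i$ equals $2y_l$ on every available slot. The Nash equilibrium $x$ therefore satisfies
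$$\|x-\bar x\|^2+\|s(x)-s(\bar x)\|^2=\langle F(x)-F(\bar x),x-\bar x\rangle\le\|\xi\|\,\|x-\bar x\|.$$
Hence $\|s(x)-s(\bar x)\|\le\|\xi\|/2$. As $B(x)\ge\|s(x)\|^2$, the claim follows by taking first $h$ and then $M$ large. ■

**Theorem 2:** For every $\varepsilon>0$ there is a fixed horizon $n$ for which the factor $3/2-\varepsilon$ is NP-hard to achieve, in games with two affine coupling constraints with nonnegative coefficients and no restriction on $\delta$. The variational equilibrium always achieves the factor $3/2$.

*Proof:* The last statement is Lemma 2. For the first, assume $\varepsilon<1/2$ and take the game of Lemma 6 with $c=3/2-\varepsilon$. Let $\Theta_0$ be its total demand, and let $f(x)$ be the energy that its vehicles draw outside their home slots. On three further slots, add the game of Proposition 1. With $p$ a common denominator of the $a_i$, impose the second constraint
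$$f(x)+2p\,\Theta_0\,s_3\le p\,\Theta_0. \tag{7}$$
The combined game is feasible, since $s_3=0$ is possible.

Suppose there is no partition. The proof of (6) uses only transfers into slots 1 and 2, which (7) never blocks. Thus every GNE has $s_3\le1/2-1/(2p)$. Constraint (7) then allows every profile of the layered game, so that part of the GNE is its Nash equilibrium. The bill is at least that of this equilibrium, which exceeds $c\,(B(x^H)+36)$.

Suppose there is a partition. Combine $x^H$ with the equilibrium of Proposition 1 that has $s_3=1/2$. Constraint (7) confines each layered vehicle to its home slots, where even spreading is optimal. The other vehicles have no new deviations. This is a GNE of bill $B(x^H)+36$. ■

## V. TOWARDS A CALCULATION OF THE BEST GNE

Constraint (7) turns a tiny change in one load into a large change elsewhere. We now show that under capacity constraints, an approximate equilibrium can be repaired with only a small change in load. Throughout this section, $n$ is fixed and the constraints are (2).

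### A. From a feasible profile to an equilibrium

We treat a feasible profile as a system of entitlements, and charge a toll only on consumption above them.

**Lemma 7 (Repair):** Given $\tilde x\in\mathcal Q$, one can compute in polynomial time a GNE $x$ such that
$$x^i_r<\tilde x^i_r,\quad x^i_t>\tilde x^i_t\quad\Longrightarrow\quad F^i_t(x)\le F^i_r(x). \tag{8}$$

*Proof:* Let $\Lambda=\max_tD_t+2\Theta+1$. For $(v,\lambda)\in[0,\Theta]^n\times[0,\Lambda]^n$, define
$$x^i(v,\lambda)=\arg\min_{y\in\mathcal X^i}\ \langle D+v,y\rangle+\tfrac12\|y\|^2+\sum_t\lambda_t(y_t-\tilde x^i_t)_+.$$
The minimizer is unique and continuous in $(v,\lambda)$. Under the premise of (8), the vehicle can move energy back from $t$ to $r$. Optimality then gives
$$D_t+v_t+x^i_t+\lambda_t\le D_r+v_r+x^i_r. \tag{9}$$
The right side is less than $\Lambda$. Hence, if $\lambda_t=\Lambda$, no vehicle exceeds its entitlement in slot $t$, and $s_t\le K_t$.

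By Brouwer's theorem, the map $(v,\lambda)\mapsto(s,\Pi(\lambda+s-K))$ has a fixed point. Here $s=s(x(v,\lambda))$ and $\Pi$ is the projection onto $[0,\Lambda]^n$. At a fixed point, $s_t>K_t$ would force $\lambda_t=\Lambda$, which we have just seen implies $s_t\le K_t$. Thus the system
$$v=s,\qquad s\le K,\qquad \lambda_t(K_t-s_t)=0\ \ \text{for all }t \tag{10}$$
has a solution.

At any solution, (9) gives (8). A transfer into an unsaturated slot does not increase the toll, so optimality also gives (4). Hence $x$ is a GNE.

It remains to solve (10). For each vehicle, enumerate the at most $5^n$ positions of its coordinates relative to $0$, $\tilde x^i_t$ and $u^i_t$. For each pattern, the optimality conditions form a linear system whose size depends only on $n$. Eliminating $y$ and the multiplier of the demand constraint yields a polyhedron of parameters on which $x^i(v,\lambda)$ is affine. For each vehicle, these polyhedra cover the parameter box.

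Altogether the polyhedra are defined by $O(N)$ hyperplanes in $\mathbb R^{2n}$. Their arrangement has $O(N^{2n})$ cells and can be constructed in polynomial time [18]. On each closed cell all responses are affine, so (10) reduces to $2^n$ linear programs. ■

### B. The approximation scheme

For rational $\varepsilon\in(0,1)$, set $\eta=\varepsilon\Theta/(10n^6)$ and $\omega=n^2\eta$. Let $\operatorname{rd}(y)$ round each entry of $y$ down to a multiple of $\eta/N$.

A *guess* is a set $\mathcal S\subset[n]$ together with a point $q\in[0,\Theta]^n$ of this grid. Given a guess, let $Y^i$ be the set of $y\in\mathcal X^i$ such that, for all $r,t$,
$$y_r>0,\quad y_t<u^i_t,\quad t\notin\mathcal S\quad\Longrightarrow\quad D_r+q_r+y_r\le D_t+q_t+y_t+\eta.$$

**Algorithm 1** (Guess and repair). For each guess, perform the following steps, and discard the guess if one is infeasible.

1. *Rounding:* find $\hat x^i\in Y^i$, $i\in[N]$, with $\sum_i\operatorname{rd}(\hat x^i)=q$.
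2. *Feasibility:* let $\tilde x$ minimize $B$ over $\{z\in\mathcal Q:\|z-\hat x\|_1\le\omega\}$.
3. *Repair:* apply Lemma 7 to $\tilde x$ and output the resulting GNE.

**Theorem 3:** Fix $n$ and assume the constraints (2). Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, and all its outputs are exact GNEs. For every GNE $x^\circ$, some output $x$ satisfies
$$B(x)\le(1+\varepsilon)B(x^\circ),\qquad\|s(x)-s(x^\circ)\|_1\le\varepsilon\Theta.$$

*Proof: Running time.* There are $O((N/\varepsilon)^n)$ guesses. Each $Y^i$ is a union of at most $4^n$ polytopes, according to the coordinates fixed at their lower and upper bounds. Linear programming finds the half-open grid cubes that meet $Y^i$, and a point of $Y^i$ in each. Step 1 is then a dynamic program over the partial sums of the rounded vectors. Step 2 is a convex quadratic program [17], and Step 3 is Lemma 7.

*Transfers.* For $y,z\in\mathcal X$, the change from $y$ to $z$ is a sum of transfers. Each moves energy of one vehicle from a slot with $z^i_r<y^i_r$ to a slot with $z^i_t>y^i_t$. The transfers form a flow on the slots. This flow splits into cycles and simple paths, and the paths have total value $\frac12\|s(z)-s(y)\|_1$.

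*The right guess.* Let $\mathcal S$ be the set of slots saturated at $x^\circ$, and let $q=\sum_i\operatorname{rd}(x^{\circ i})$. Then $q_t\le s_t(x^\circ)\le q_t+\eta$. Lemma 1 gives $x^{\circ i}\in Y^i$, so Step 1 succeeds. Its result also has $q_t\le s_t(\hat x)\le q_t+\eta$. Consequently $|s_t(\hat x)-s_t(x^\circ)|\le\eta$, and
$$\hat x^i_r>0,\quad\hat x^i_t<u^i_t,\quad t\notin\mathcal S\quad\Longrightarrow\quad F^i_r(\hat x)\le F^i_t(\hat x)+2\eta. \tag{11}$$

Decompose the change from $\hat x$ to $x^\circ$, and carry out only the paths. The result lies entrywise between the two profiles and has load $s(x^\circ)$, so it belongs to $\mathcal Q$. Its $\ell_1$ distance from $\hat x$ is at most $2(n-1)\cdot n\eta/2\le\omega$. Hence Step 2 succeeds, and
$$B(\tilde x)\le B(x^\circ). \tag{12}$$

*Stability of the repair.* Let $x$ be the output and put $\Delta=s(x)-s(\tilde x)$. For $t\in\mathcal S$,
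$$\Delta_t\le s_t(x^\circ)-s_t(\tilde x)\le\eta+\omega\le2\omega.$$

Consider the transfers from $\tilde x$ to $x$. Call a transfer of vehicle $i$ from $r$ to $t$ *regular* if $\hat x^i_r>0$ and $\hat x^i_t<u^i_t$. If $\hat x^i_r=0$, the vehicle moves at most $|\tilde x^i_r-\hat x^i_r|$ out of $r$. If $\hat x^i_t=u^i_t$, it moves at most $|\tilde x^i_t-\hat x^i_t|$ into $t$. The irregular transfers therefore have total value at most $\omega$.

For a regular transfer with $t\notin\mathcal S$, (11) and $\|\tilde x-\hat x\|_1\le\omega$ give $F^i_r(\tilde x)-F^i_t(\tilde x)\le2\eta+2\omega\le4\omega$. Together with (8), this yields
$$\Delta_t-\Delta_r\le\big(F^i_t(x)-F^i_t(\tilde x)\big)-\big(F^i_r(x)-F^i_r(\tilde x)\big)\le4\omega. \tag{13}$$

Let $\ell\ge2\omega$, and suppose that the set $\{t:\Delta_t>\ell\}$ is non-empty. It is disjoint from $\mathcal S$ and has net inflow greater than $\omega$. Some regular transfer must enter it from outside. By (13), some entry of $\Delta$ lies in $(\ell,\ell+4\omega]$.

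The entries of $\Delta$ sum to zero, so at most $n-1$ are positive. Applying the last observation to $\ell=2\omega,6\omega,\dots$ gives $\max_t\Delta_t\le4n\omega$. Therefore
$$\tfrac12\|\Delta\|_1\le4n^2\omega=4n^4\eta.$$
It follows that $\|s(x)-s(x^\circ)\|_1\le8n^4\eta+\omega+n\eta\le\varepsilon\Theta$.

*The bill.* We have
$$B(x)-B(\tilde x)=\langle D+s(x),\Delta\rangle+\langle s(\tilde x),\Delta\rangle.$$
By (8), the price $D+s(x)$ rises by at most $\Theta$ along each transfer. The path decomposition thus bounds the first term by $(n-1)\Theta\|\Delta\|_1/2$. The second term is at most $\Theta\|\Delta\|_1/2$. By (12) and $B(x^\circ)\ge\Theta^2/n$,
$$B(x)\le B(x^\circ)+4n^5\eta\Theta\le(1+\varepsilon)B(x^\circ).\qquad■$$

**Remark 3:** Algorithm 1 is centralized, and the exponent of its running time grows with $n$. Once a GNE $x$ has been selected, the population can be steered to it with individual quotas, in the spirit of [5]. Give vehicle $i$ the local bounds $y_t\le x^i_t$ on the saturated slots. By Lemma 1, $x$ is then the variational equilibrium, so the scheme of [1] converges to it.

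## VI. ROUTING TRAFFIC IN A CAPACITATED NETWORK

In the model of [7], infinitesimal users travel between several origins and destinations along arcs with capacities. A feasible flow is a *capacitated user equilibrium* if no used path is slower than a path with the same endpoints and no saturated arc. Its cost is the total travel time.

Fix an integer $\varrho\ge1$ and put
$$c_\varrho=1-\varrho(\varrho+1)^{-(\varrho+1)/\varrho}.$$
Suppose the latencies are polynomials of degree at most $\varrho$ with nonnegative coefficients. It is proved in [7] that the equilibrium minimizing the Beckmann potential costs at most $1/c_\varrho$ times the optimum. Our construction shows that this choice of equilibrium has the best possible guarantee.

**Corollary 1:** For these latencies and every $\varepsilon>0$, it is NP-hard to approximate the least cost of a capacitated user equilibrium within the factor $1/c_\varrho-\varepsilon$.

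*Proof:* Use the game of Section III-C. Each type becomes an origin carrying the total demand of that type. Join it by uncapacitated arcs of zero latency to one node for each available slot. Join slot $t$ to a common destination by an arc of capacity $K_t$ and latency $(D_t+s_t)^\varrho$. The equilibrium conditions depend only on the order of the numbers $D_t+s_t$ and on which arcs are saturated.

In case (N), a type $j$ that uses an overflow slot forces $s_t\ge1-2/k$ on $T_j$. The two cases of Lemma 5, with Jensen's inequality in the second, bound the cost from below by
$$m\min\big\{(1-1/k)(1-2/k)^{\varrho+1},\ (1+1/(2k))^{-\varrho}\big\}.$$

In case (Y), put $\psi=(\varrho+1)^{-1/\varrho}\ge1/2$. Modify the profile of Lemma 4 so that each slot of $T\setminus U$ keeps load $\psi$, and each chosen type sends the fraction $2(1-\psi)(1-\varphi)$ of its demand to overflow. The night slots remain saturated and fastest. The overflow slots remain faster than the slots of $U$. This flow is therefore an equilibrium, and its cost is at most
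$$(\psi^{\varrho+1}+1-\psi+2/k)m=(c_\varrho+2/k)m.$$
The ratio of the two bounds tends to $1/c_\varrho$ as $k\to\infty$. ■

## VII. CONCLUSIONS

For the total bill under a common affine tariff, the variational equilibrium computed in [1] has the best worst-case guarantee available in polynomial time, unless P = NP. The threshold is 4/3 for large populations with capacity constraints and an unbounded horizon, and 3/2 for general affine constraints. With capacity constraints and a fixed horizon, the best equilibrium can instead be approximated arbitrarily well.

Two cases remain open. For capacity constraints with large vehicles and an unbounded horizon, we only place the threshold between 4/3 and 3/2. Moreover, Theorem 1 uses arbitrary availability sets, as the model of [1] permits, and does not cover contiguous charging windows.
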